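# Future conditional hazards at all horizons: uniform Gaussian approximation and the limits of superefficiency

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bagkavos et al. (2025) proved that a two-step kernel estimator of the future conditional hazard converges weakly at the parametric rate, for a scalar marker, one fixed marker value and horizons bounded away from zero. They conjectured that the last restriction can be removed. We disprove this and establish what holds instead. Under Hölder conditions and undersmoothing, the estimator admits a Gaussian approximation and valid bootstrap bands, simultaneously over marker values and horizons down to zero, for markers of any fixed dimension. Under additional conditions on sojourn times and joint densities, we obtain root-$n$ weak convergence jointly in marker value and horizon. This holds away from zero for the hazard and down to zero for the survival function. For Markov markers under a sojourn condition and independent censoring, with hazard smoothness above half the dimension, we determine the best possible pointwise rate at every horizon. It is parametric exactly when the transition law has a square-integrable density.

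*Some key words:* Counting process; Dynamic prediction; Gaussian approximation; Local time; Minimax rate; Multiplier bootstrap.

## 1. INTRODUCTION

This paper studies how far superefficiency extends in marker-based forecasting. Suppose that the hazard is a function $\alpha$ of the current marker value and that the marker evolves homogeneously in time. The future conditional hazard $h(x,t)$ is the hazard $t$ time units ahead for an individual whose marker now equals $x$. Although the model is nonparametric, $h(x,t)$ can often be estimated at rate $n^{-1/2}$.

The model and the pointwise phenomenon are due to Nielsen (1999, 2000); see also Mammen & Nielsen (2007). Related parametric rates for continuously observed processes appear in Castellana & Leadbetter (1986) and Bosq (1997). The usual alternatives in dynamic prediction are joint modelling (Rizopoulos, 2012) and landmarking (Van Houwelingen, 2007). Sandqvist (2026) proves consistency of a nonparametric landmarking estimator with many markers, without rates or a limit law.

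The closest result, and the strongest known to us for this model, is Theorem 1 of Bagkavos et al. (2025). It gives weak convergence of $n^{1/2}\{\hat h(x_*,\cdot)-h(x_*,\cdot)\}$ on $[\delta,T-\delta]$ for one value $x_*$ of a scalar marker. It requires two derivatives and bandwidths of order $n^{-\rho}$ with $1/4<\rho<1/3$. Its authors conjecture that it extends to $[0,T-\delta]$ under further assumptions on the marker, and that one derivative should partly suffice. They leave multivariate markers open.

The obstacle to the first conjecture is that $h(x,0)=\alpha(x)$, whose kernel estimator has a nonparametric rate (Nielsen & Linton, 1995). A theory for all horizons must therefore allow the rate to vary with $t$. We prove the following.

* Theorems 1 and 4 give a Gaussian approximation and bootstrap bands uniformly in $(x,t)$, including $t=0$, for $d$-dimensional markers. No transition density is needed. If the smoothness exceeds $d$, no condition on sojourn times is needed either. Theorem 1 also disproves the first conjecture.
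* Theorem 2 extends the weak convergence, under sojourn and density conditions, to hold jointly in $(x,t)$. It allows markers with jumps. For $d=1$ any Hölder exponent of $\alpha$ above $1/2$ suffices, which confirms the second conjecture.
* Theorem 3 gives the optimal pointwise rate at each horizon for Markov markers, under a sojourn condition and independent censoring. It also shows that the exponent $1/2$ cannot be lowered in the time-homogeneous model without a Markov assumption.

Several ideas are borrowed. The moment bound for sojourn times adapts Lemma B1 of Bagkavos et al. (2025). Inference without a limit process follows Chernozhukov et al. (2014, 2015, 2017), and Cattaneo et al. (2024) use studentization to handle rates that vary over the index set. Describing rates by a modulus of continuity is due to Donoho & Liu (1991) and Donoho (1994). The estimator in Theorem 3 is of their minimax linear type, with estimated weights as in Hirshberg & Wager (2021). The smoothness lower bound uses the mixture method of Birgé & Massart (1995) and Robins et al. (2009).

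## 2. MODEL FORMULATION

Individuals $i=1,\ldots,n$ are followed on $[0,T]$. Individual $i$ is at risk between an entry time $S_i$ and an exit time $T_i$, so that $Z_i(s)=I(S_i<s\le T_i)$. The counting process $N_i$ jumps either once, at $T_i$, or never. The marker $X_i$ is predictable, takes values in $A=[0,1]^d$ and is observed while $Z_i=1$. These processes generate the right-continuous filtration $\mathcal F_s$. Put $W_i=(Z_i,Z_iX_i)$, extended by zero outside $[0,T]$. We omit $i$ for a generic individual.

Fix $\tau<T$ and a closed box $A_0\subset A$, which may be a point or all of $A$. The index is $\theta=(x,t)\in\Theta=A_0\times[0,\tau]$. We write $|\cdot|$ for the maximum norm, $B(z,r)$ for its balls in $A$, and $\|\cdot\|_p$ for Lebesgue norms on $A$. The space $C^\beta$ consists of functions whose derivatives of order $k=\lceil\beta\rceil-1$ are Hölder with exponent $\beta-k$. The integral of $f$ against a measure $\mu$ is $\mu f$. The positive constants $c,C$ may change between occurrences, and $\gamma\in(0,1]$ is fixed.

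**[B1]** The individuals are independent and identically distributed. The process $M(s)=N(s)-\int_0^s\alpha\{X(u)\}Z(u)\,du$ is a martingale, and $\alpha\ge c$.

**[B2]** The law of $X(s+t)$ given $S$, $X(s)=x$ and $Z(s)=Z(s+t)=1$ is a probability measure $\Pi_{x,t}$ that depends on neither $s$ nor $S$. At $t=0$ it is the point mass at $x$.

Assumption [B2] does not require the Markov property. The target is $h(x,t)=\Pi_{x,t}\alpha$.

**[B3]** For $t\le\tau$, the measure $B\mapsto E\int I\{X(s)\in B\}Z(s)Z(s+t)\,ds$ has a density $\Gamma(\cdot,t)$. We have $\Gamma\ge c$ on $\Theta$, and $e=\Gamma(\cdot,0)\ge c$ on $A$. For some $\beta_1>0$, $\alpha\in C^{\beta_1}$, and $e\in C^{\beta_1-1}$ if $\beta_1>1$. For some $\beta_2>0$ and uniformly in $t$, $\Gamma(\cdot,t)$ is bounded in $C^{\beta_2}$, and so is $h(\cdot,t)$ on a neighbourhood of $A_0$ in $A$.

**[B4]** For $t>0$, $E\int|W(s+t)-W(s)|\,ds\le Ct^\gamma$.

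A *sojourn bound* is a function $m\ge1$ such that, for all $s$ and $0<b\le1$,
$$E\Big[\int_s^T I\{|X(u)-X(s)|\le2b\}Z(u)\,du\ \Big|\ \mathcal F_s\Big]\le b^dm(b)\quad\text{on }\{Z(s)=1\}.\tag{1}$$
The choice $m(b)=Cb^{-d}$ is always valid. For bandwidths $b_1,b_2$ put $m_n=m(b_1)+m(b_2)$ and $v_n=b_1^{-d}$.

**[B5]** For $j=1,2$, the kernel $K_j(x,u)$ on $A\times A$ vanishes for $|x-u|>b_j$, is bounded by $Cb_j^{-d}$ and has Lipschitz constant $Cb_j^{-d-1}$. It satisfies $\int_AK_j(x,u)p(u)\,du=p(x)$ for polynomials $p$ of degree less than $\beta_j$. For $x$ at least $b_1$ from the boundary, $K_1(x,u)=b_1^{-d}K\{(x-u)/b_1\}$ with a fixed $K$. For some $\epsilon>0$ and large $n$,
$$n^{-C}\le b_j^{\beta_j}\le n^{-1/2-\epsilon},\qquad m_n(m_n+v_n)\le n^{1-2\epsilon},$$
and either $K_2\ge0$ or $v_n\le n^{1/2-\epsilon}$.

Products of the usual boundary kernels qualify. To interpret the bandwidth conditions, let $b_j\asymp n^{-\rho_j}$. If $m$ is bounded and $K_2\ge0$, they become
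$$1/(2\beta_1)<\rho_1<1/d,\qquad \rho_2>1/(2\beta_2).\tag{2}$$
A nonnegative $K_2$ is always available after lowering $\beta_2$ to at most one, so only $\beta_1>d/2$ is needed. For an arbitrary marker it suffices that $1/(2\beta_j)<\rho_j<1/(2d)$, which is possible when $\beta_1,\beta_2>d$.

The remaining assumptions are used only in Theorem 2.

**[B6]** On $\{Z(s)=1\}$, $X(s)$ has a subdensity bounded by $C$. For almost all $(s,s')$, the pair $\{X(s),X(s')\}$ has a continuous subdensity $f(s,s',\cdot,\cdot)$ on $\{Z(s)=Z(s')=1\}$. For an integrable $\kappa$ and all $r>0$,
$$\mathrm{pr}\{|X(s+t)-X(s)|\le r,\ Z(s+t)=1\mid\mathcal F_s\}\le r^d\kappa(t)\quad\text{on }\{Z(s)=1\}.$$

**[B7]** $\iint|f(s,s',u,z)-f(s,s',u',z')|\,ds\,ds'\le C(|u-u'|+|z-z'|)^\gamma$.

**[B8]** For a given $\delta\in(0,\tau)$ and $t\in[\delta,\tau]$, $\Pi_{x,t}$ has a density $\pi_{x,t}$. The map $(x,t)\mapsto\Gamma(x,t)\pi_{x,t}$ is Hölder from $A\times[\delta,\tau]$ to $L^2(A)$. For $t,t'\in[\delta,\tau]$ and all balls,
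$$E\int I\{X(s)\in B(z,r)\}Z(s)|W(s+t)-W(s+t')|\,ds\le Cr^d|t-t'|^\gamma.$$

Under [B6] we take $m$ constant. Section A.1 compares these assumptions with those of Bagkavos et al. (2025).

Define smoothed occurrences and exposures, and a random signed measure, by
$$O_i(z)=\int K_1\{z,X_i(s)\}\,dN_i(s),\qquad L_i(z)=\int K_1\{z,X_i(s)\}Z_i(s)\,ds,$$
$$Q_i^\theta\phi=\int\phi\{X_i(s+t)\}Z_i(s+t)Z_i(s)K_2\{x,X_i(s)\}\,ds.$$
We usually suppress $\theta$. A bar denotes an average over individuals, and the subscript $-i$ omits individual $i$. The estimator is
$$\hat\alpha_i=\bar O_{-i}/\bar L_{-i},\qquad \hat h=\frac{n^{-1}\sum_iQ_i\hat\alpha_i}{\bar Q1}.$$
For $d=1$ this is Nielsen's estimator, in the boundary-corrected form treated in the proofs of Bagkavos et al. (2025).

## 3. ASYMPTOTIC THEORY

Put $e_n=EL_i$, $\alpha_n=EO_i/e_n$, $Q=EQ_i$ and $h_n=Q\alpha_n/Q1$. Define the centred variables
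$$\nu_i=\frac{O_i-\alpha_nL_i}{e_n},\qquad \psi_i(\theta)=\frac{Q\nu_i+Q_i(\alpha_n-h_n)}{Q1}.$$
Let $\sigma_n^2(\theta)=E\psi_i(\theta)^2$, and let $\mathbb G_n$ be a continuous centred Gaussian process with the covariance of $\psi_i$.

**THEOREM 1.** *Suppose that [B1]–[B5] hold.*

*(a) We have*
$$\sup_\Theta\Big|n^{1/2}(\hat h-h)-n^{-1/2}\sum_i\psi_i\Big|=O_P(n^{-\epsilon/2}).$$

*(b) For large $n$, $\inf_\Theta\sigma_n\ge c$ and*
$$\sup_{l,u}\big|\mathrm{pr}\{l\le n^{1/2}(\hat h-h)\le u\text{ on }\Theta\}-\mathrm{pr}(l\le\mathbb G_n\le u\text{ on }\Theta)\big|\le Cn^{-c},$$
*where $l,u$ range over all functions from $\Theta$ to $[-\infty,\infty]$.*

*(c) If $m$ is bounded, then $\sigma_n(x,0)\ge c(b_1+b_2)^{-d/2}$ for every $x\in A_0$ and large $n$. Hence $n^{1/2}|\hat h(x,0)-h(x,0)|\to\infty$ in probability.*

Part (c) holds for every law that satisfies its assumptions. No further condition on the marker can therefore give the conjectured weak convergence on $[0,\tau]$. Part (b) replaces it, and needs no information about the joint densities at small lags.

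Weak convergence does extend to zero after integration. Let $H(x,t)=\int_0^th(x,r)\,dr$, and define $\hat H$ likewise.

**THEOREM 2.** *Suppose that [B1]–[B6] hold, and that either $A_0$ is a point or [B7] holds.*

*(a) The processes $n^{1/2}(\hat H-H)$ and $n^{1/2}\{\exp(-\hat H)-\exp(-H)\}$ converge weakly in $\ell^\infty(A_0\times[0,\tau])$ to tight centred Gaussian processes.*

*(b) If [B8] also holds, then $n^{1/2}(\hat h-h)$ converges weakly in $\ell^\infty(A_0\times[\delta,\tau])$ to a tight centred Gaussian process. Its covariance is that of*
$$\int\frac{\pi_\theta}{e}\{X_i(s)\}\,dM_i(s)+\frac1{\Gamma(\theta)}\lim_{n\to\infty}Q_i^\theta\{\alpha-h(\theta)\},\tag{3}$$
*where the limit exists in mean square.*

The setting of Bagkavos et al. (2025) is part (b) with $d=1$, $A_0=\{x_*\}$ and $\beta_1=\beta_2=2$. There, with a symmetric nonnegative kernel at the interior point $x_*$, (2) enlarges the bandwidth range to $1/4<\rho_1<1$ and $\rho_2>1/4$. Only the values of $K_2(x,\cdot)$ for $x\in A_0$ enter our proofs.

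We next ask what any estimator can achieve. Write $\beta=\beta_1$ and define
$$r_n(\theta)=\sup\{\Pi_\theta\phi:\ \|\phi\|_{C^\beta}\le1,\ \|\phi\|_2\le n^{-1/2}\}.$$
Taking $\phi$ constant shows that $r_n\ge n^{-1/2}$.

The following estimator attains this rate without knowledge of $\Pi_\theta$. Let $\|\mu\|_*=\sup\{|\mu\phi|:\|\phi\|_{C^\beta}\le1\}$, and identify a function $w$ with the measure $w(z)\,dz$. Compute $\hat\Pi=\bar Q/\bar Q1$ from one half of the sample and $\hat\alpha=\bar O/\bar L$ from the other. From a fixed countable dense subset of $L^2(A)$, choose the first $\hat w$ that minimizes
$$\|w-\hat\Pi\|_*+n^{-1/2}\|w\|_2\tag{4}$$
to within $n^{-1/2}$. Put $\tilde h(\theta)=\int\hat w\hat\alpha$.

For the lower bound we use the *Markov model*. Here $X$ is a time-homogeneous Markov process whose laws $P_y$ satisfy $\int_0^TP_y\{|X(s)-y|\le r\}\,ds\le Cr^d$ for all $y$ and $r$. Entry is at time zero, the event has hazard $\alpha\{X(s)\}$ given $X$, and censoring is independent. Thus
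$$\Pi_{x,t}\phi=\frac{E_x[\phi\{X(t)\}\exp\{-\int_0^t\alpha(X)\}]}{E_x[\exp\{-\int_0^t\alpha(X)\}]}.\tag{5}$$

**THEOREM 3.** *(a) Suppose that [B1]–[B5] hold with bounded $m$. Suppose also that $x\mapsto\Pi_{x,t}\phi$ is bounded in $C^{\beta_2}$, uniformly in $t\le\tau$ and $\|\phi\|_{C^\beta}\le1$. Then*
$$\lim_{a\to\infty}\limsup_{n\to\infty}\sup_{\theta\in\Theta}\mathrm{pr}\{|\tilde h(\theta)-h(\theta)|>ar_n(\theta)\}=0,$$
*uniformly over laws that satisfy the assumptions with common constants.*

*(b) Consider any Markov model with $\alpha\in C^\beta$ and $\alpha\ge c$. For every $a>0$ there is $c_a>0$ with the following property. For all $n$ and $\theta$ there is a hazard $\alpha'$ with $\|\alpha'-\alpha\|_{C^\beta}\le a$ such that, under $\alpha$ or under $\alpha'$, any given estimator of $h(\theta)$ errs by at least $c_ar_n(\theta)$ with probability at least $1/4$. This holds even if the marker and censoring laws are known.*

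*(c) Let $d=1$ and $\beta<1/2$. There are a point $\theta$ and a class of laws that satisfy the assumptions of (a) other than [B5], with common constants and $r_n(\theta)\le2n^{-1/2}$, for which the following holds. Under some law in the class, any given estimator errs by at least $cn^{-2\beta/(2\beta+1)}$ with probability at least $1/4$.*

**PROPOSITION 1.** *(a) As $n\to\infty$, $n^{1/2}r_n(\theta)$ increases to $\|\pi_\theta\|_2$ if $\Pi_\theta$ has a square-integrable density $\pi_\theta$, and to infinity otherwise.*

*(b) Suppose that $\Pi_\theta$ gives mass at least $c$ to a ball of radius $w\in[0,1]$ and, if $w>0$, has a density bounded by $Cw^{-d}$. Then, uniformly in $w$ and $n$,*
$$r_n(\theta)\asymp\min\{(nw^d)^{-1/2},\ n^{-\beta/(2\beta+d)}\}.$$

Where Theorem 3(a) and (b) both apply, the parametric rate is thus attainable in this local minimax sense exactly when $\Pi_\theta$ has a square-integrable density. The proofs are in Sections A.2–A.6.

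## 4. CONFIDENCE BANDS

We use a multiplier bootstrap, as Bagkavos et al. (2025) do for fixed $x$ and positive horizons. Define
$$\hat\nu_i=\frac{O_i-\hat\alpha_iL_i}{\bar L_{-i}},\qquad \hat\psi_i=\frac{\bar Q_{-i}\hat\nu_i+Q_i(\hat\alpha_i-\hat h)}{\bar Q1},\qquad \hat\sigma^2=n^{-1}\sum_i\hat\psi_i^2.$$
Let $V_1,\ldots,V_n$ be independent standard normal variables, independent of the data. Let $\hat q_p$ be the conditional $p$-quantile of $\sup_\Theta|n^{-1/2}\sum_iV_i\hat\psi_i|/\hat\sigma$.

**THEOREM 4.** *Under [B1]–[B5], for every $p\in(0,1)$,*
$$\mathrm{pr}\{|\hat h(\theta)-h(\theta)|\le n^{-1/2}\hat q_p\hat\sigma(\theta)\text{ for all }\theta\in\Theta\}\to p.$$

With $A_0=A$, one band covers the forecasts for all marker values and all horizons in $[0,\tau]$. The user need not know where the rate is parametric. The proof is in Section A.7.

## 5. EXAMPLES

Let $F$ be the even function of period two with $F(y)=y$ on $[0,1]$, applied coordinatewise. Let $\xi$ have independent symmetric stable coordinates of index $q\in(1,2]$, and let $U$ be independent and uniform on $A$. Take the left-continuous version of $X(s)=F\{U+\xi(s)\}$, with entry at zero and censoring at $T$. For $q=2$ this is reflected Brownian motion. For $q<2$ the marker jumps, which assumption [A7] of Bagkavos et al. (2025) excludes.

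If $d=1$ and $\alpha\in C^\beta$ is positive with $1/2<\beta\le2$, then Theorems 1, 2, 3(a), 3(b) and 4 apply with $A_0=A$. Over a Hölder ball of hazards bounded away from zero, the pointwise minimax rate is
$$\min\{n^{-1/2}t^{-1/(2q)},\ n^{-\beta/(2\beta+1)}\},$$
uniformly in $t\in[0,\tau]$. For Brownian motion and $\beta=2$ this is $\min(n^{-1/2}t^{-1/4},n^{-2/5})$.

Theorems 1 and 4 also apply to two Brownian markers when $\beta>1$. They apply in any dimension when $\alpha\circ F$ has Hölder smoothness above $d$. Section A.8 verifies these claims.

## 6. CONCLUSION

Superefficiency of the hazard forecast requires the marker to have spread out by the forecast horizon. Simultaneous inference does not require this, and remains valid as the rate changes from nonparametric to parametric.

The bands rely on undersmoothing, and we do not claim that their width is optimal at short horizons. Theorem 3 does not cover unbounded $m$ or the boundary case $\beta=d/2$. Markers observed intermittently or with error are also outside our results.

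## SUPPLEMENTARY MATERIAL

The supplement, which follows the references, discusses the assumptions and contains all proofs.

---

## A. SUPPLEMENT: ASSUMPTIONS, AUXILIARY LEMMAS AND PROOFS

### A.1. Discussion of the assumptions

For exposure on an interval, assumptions [A1]–[A7] of Bagkavos et al. (2025) imply those of Theorem 2(b) with $A_0=\{x_*\}$, under the following reading. The bounds in [A3] are uniform in time, and for the joint density they are uniform over lags bounded away from zero. Assumption [A6] is conditional on $\mathcal F_s$, as in the proof of their Lemma B1. Assumption [A7] holds throughout $[0,T]$.

Then [A1]–[A6] give [B1]–[B3], [B5] and [B6] directly. Moreover $\Gamma(x,t)\pi_{x,t}(z)=\int f(s,s+t,x,z)\,ds$ is Lipschitz in $(x,t)$ for $t\ge\delta$. By Kolmogorov's continuity theorem, [A7] makes $X$ Hölder of order $1/5$ with a square-integrable constant. This gives [B4], since $Z$ has at most two jumps.

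In the last condition of [B8], take $t\le t'$. Changes in $Z$ contribute $\int_{B(z,r)}\{\Gamma(u,t)-\Gamma(u,t')\}\,du\le Cr|t-t'|$. Changes in $X$ contribute at most $Cr|t-t'|^{1/5}$, by the Cauchy–Schwarz inequality and Lemma A1(ii) below.

### A.2. Tools and basic decomposition of the estimation error

We write $\|\cdot\|_{L^p}$ for moment norms, $\|\cdot\|_{\rm tv}$ for total variation, and $\|y\|_n^2=n^{-1}\sum_iy_i^2$. Statements involving [B5] are for large $n$. We use the following published results.

(R) For independent centred variables in a Hilbert space and $p\ge2$,
$$E\Big\|\sum Y_i\Big\|^p\le C_p\Big\{\Big(\sum E\|Y_i\|^2\Big)^{p/2}+\sum E\|Y_i\|^p\Big\}$$
(Rosenthal's inequality; Pinelis, 1994).

(D) For independent $Y_i$, an independent copy $(Y_i')$ and Banach-valued kernels $f_{ik}$,
$$\mathrm{pr}\Big\{\Big\|\sum_{i\ne k}f_{ik}(Y_i,Y_k)\Big\|\ge y\Big\}\le C\,\mathrm{pr}\Big\{C\Big\|\sum_{i\ne k}f_{ik}(Y_i,Y_k')\Big\|\ge y\Big\},$$
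with $C$ universal (de la Peña & Montgomery-Smith, 1995, Theorem 1).

(G1) Let $Y_i\in\mathbb R^J$ be independent, identically distributed and centred. Suppose that $EY_{ij}^2=1$, $E|Y_{ij}|^{2+k}\le B^k$ for $k=1,2$, and $E\exp(|Y_{ij}|/B)\le2$. Let $G$ be centred Gaussian with the same covariance. The probabilities that $n^{-1/2}\sum Y_i$ and $G$ lie in any rectangle differ by at most $C\{B^2\log^7(Jn)/n\}^{1/6}$ (Chernozhukov et al., 2017, Proposition 2.1).

(G2) For such $G$ and $J\ge2$, moving all faces of a rectangle by $a$ changes its probability by at most $Ca(\log J)^{1/2}$. This is Nazarov's inequality applied to $(G,-G)$ (Chernozhukov et al., 2017, Lemma A.1).

(G3) Suppose that two centred Gaussian vectors in $\mathbb R^J$ have unit variances and covariances differing by at most $a$. Their maximum norms are then within Kolmogorov distance $Ca^{1/3}\{1\vee\log(2J/a)\}^{2/3}$ (Chernozhukov et al., 2015, Theorem 2).

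Write $Y\prec a_n$ if, for all $a,D>0$ and large $n$, $\mathrm{pr}(|Y|>n^aa_n)\le n^{-D}$, uniformly in the indices on which $Y$ depends. The relation is preserved under maxima over $n^C$ indices. It therefore passes to suprema over $z$ of functions with Lipschitz constant at most $n^C$.

Say that $Y$ has *size* $a\in[1,Cn]$ if $E\|Y\|^k\le C_ka^{k-1}$ for all integers $k\ge1$. For independent variables of size $a$, (R) and Markov's inequality give
$$\bar Y-E\bar Y\prec(a/n)^{1/2},\qquad\|Y\|_n\prec a^{1/2}.\tag{A1}$$
The second bound follows from the first because $\|Y\|^2/a$ also has size $a$.

Since $n^{-1}\sum_i\bar\nu_{-i}=\bar\nu$, we have the exact decomposition
$$(\bar Q1)(\hat h-h_n)=(Q1)\bar\psi+R_1+R_2,\tag{A2}$$
$$R_1=n^{-1}\sum_i(Q_i-Q)\bar\nu_{-i},\qquad R_2=n^{-1}\sum_iQ_i(\hat\alpha_i-\alpha_n-\bar\nu_{-i}).$$
We shall bound both remainders through the total variation of $Q_i$ alone. This is why no transition density is needed and why $t=0$ is included.

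### A.3. Preliminary results

**LEMMA A1.** *(i) We have $e_n\ge c$, $Q1\ge c$, $\|Q\|_{\rm tv}\le C$ and*
$$\|\alpha_n-\alpha\|_\infty+\sup_\Theta|h_n-h|\le Cn^{-1/2-\epsilon}.$$

*(ii) The variable $\eta(z,b)=b^{-d}\int I\{X(s)\in B(z,b)\}Z(s)\,ds$ satisfies $E\eta(z,b)^k\le Ck!\,m(b)^{k-1}$ for all integers $k\ge1$.*

*Proof.* By [B2], $Q\phi=\int K_2(x,u)\Gamma(u,t)\Pi_{u,t}\phi\,du$. The first three bounds follow from [B3] and [B5]. Next,
$$e_n(z)\{\alpha_n(z)-\alpha(z)\}=\int K_1(z,u)\{\alpha(u)-\alpha(z)\}e(u)\,du.$$
By Taylor expansion, the factor multiplying $K_1$ is a polynomial in $u-z$ of degree less than $\beta_1$ without constant term, plus $O(b_1^{\beta_1})$. The integral is therefore $O(b_1^{\beta_1})$. The same argument gives $Q\alpha-hQ1=O(b_2^{\beta_2})$, which proves (i).

For (ii), write $\eta^k$ as $k!$ times an integral over $s_1<\cdots<s_k$. Two points of $B(z,b)$ are within $2b$ of each other. Conditioning on $\mathcal F_{s_{k-1}}$ and using (1) thus removes the last integral at the cost of a factor $m(b)$. Iterate, and use $E\eta\le C\|e\|_\infty$. □

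We have $|L_i(z)|\le C\eta_i(z,b_1)$ and $\|Q_i\|_{\rm tv}\le C\eta_i(x,b_2)$, so both have size $m_n$. Also
$$|\nu_i(z)|\le Cv_n\int I\{|X_i(s)-z|\le b_1\}\{dN_i(s)+Z_i(s)\,ds\}.\tag{A3}$$
The right side is at most $Cv_n$ and has bounded mean. Hence $\nu_i(z)$ has size $v_n$, and $\psi_i$ has size $m_n+v_n$. By (A1),
$$\|\bar L_{-i}-e_n\|_\infty+|\bar Q1-Q1|\prec(m_n/n)^{1/2},\quad \|\bar\nu_{-i}\|_\infty\prec(v_n/n)^{1/2},\quad n^{-1}\sum_i\|Q_i\|_{\rm tv}\prec1.\tag{A4}$$
The identity $\hat\alpha_i-\alpha_n=\bar\nu_{-i}e_n/\bar L_{-i}$ then gives
$$\|\hat\alpha_i-\alpha_n-\bar\nu_{-i}\|_\infty\prec(m_nv_n)^{1/2}/n\le n^{-1/2-\epsilon}.\tag{A5}$$

For a finite signed measure $\mu$, put $g_\mu(u)=\int K_1(z,u)e_n(z)^{-1}\mu(dz)$. On the support of $K_1$ we have $|\alpha(u)-\alpha_n(z)|\le Cn^{-c}$. Therefore
$$\mu\nu_i=\int g_\mu(X_i)\,dM_i+D_i(\mu),\qquad |D_i(\mu)|\le Cn^{-c}\int\eta_i(z,b_1)\,|\mu|(dz).\tag{A6}$$

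**LEMMA A2.** *For every $D$ there is $L\ge1$ such that, with probability $1-O(n^{-D})$, each of $\hat h,h_n,\sigma_n,\psi_i,\hat\psi_i$ and $\mathbb G_n$ changes by at most $n^{-D}$ between any two points of $\Theta$ at distance at most $n^{-L}$.*

*Proof.* Put $w_i(t)=\int|W_i(s+t)-W_i(s)|\,ds$ and $\Delta_i(r)=\sup_{0\le t\le r}w_i(t)$. Averaging $w_i(t)\le w_i(t+u)+w_i(u)$ over $u\in[0,r]$ gives $\Delta_i(r)\le2r^{-1}\int_0^{2r}w_i$. Hence
$$E\Delta_i(r)\le Cr^\gamma,\qquad\Delta_i(r)\le C.\tag{A7}$$
In particular, $\max_i\Delta_i(n^{-L})\le n^{-L\gamma/2}$ except with probability $Cn^{1-L\gamma/2}$.

If $\phi$ has supremum and Lipschitz constant at most $n^C$, then
$$|Q_i^\theta\phi-Q_i^{\theta'}\phi|\le n^C\{|x-x'|+\Delta_i(|t-t'|)\},$$
with an exponent that does not depend on $L$. Taking expectations gives the corresponding bound for $Q$. Together with (A4) on a grid, this shows that $\bar Q1$ and all $\bar L_{-i}$ are uniformly bounded below with the required probability. On that event the bound applies to $\phi=1,\alpha_n,\hat\alpha_k,\nu_k,\hat\nu_k$. For large $L$, this proves the claim for $\hat h,h_n,\psi_i,\hat\psi_i$.

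The same bound and (A7) give $\|\psi_i(\theta)-\psi_i(\theta')\|_{L^2}\le n^C|\theta-\theta'|^{\gamma/2}$. This proves the claim for $\sigma_n$. By Dudley's entropy bound, $\mathbb G_n$ has a continuous version whose expected modulus at $r$ is at most $n^Cr^{\gamma/4}$. Markov's inequality completes the proof. □

Below, $\Theta_n$ is a maximal $n^{-L}$-separated subset of $\Theta$, for a sufficiently large fixed $L$. It has at most $n^C$ points.

**LEMMA A3.** *Uniformly on $\Theta$, $\sigma_n\ge c$ and $\|g_Q\|_2\le Cm_n^{1/2}\sigma_n$. With $\psi_i^\circ=\psi_i/\sigma_n$ and $B_n=Cn^{1/2-\epsilon}\log n$,*
$$E\exp(|\psi_i^\circ|/B_n)\le2,\qquad E|\psi_i^\circ|^k\le C_kB_n^{k-2}\quad(k\ge2).$$

*Proof.* The two terms of $\psi$ may be correlated, so cancellation must be excluded. We test $\psi$ against the score for adding a constant to $\alpha$. This is the terminal value of the bounded martingale $\Lambda(s)=\int_0^s\alpha(X)^{-1}dM$. By (A6),
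$$E\{\Lambda(T)Q\nu\}=\int g_Qe+o(1)=Q1+o(1).$$

In $E\{\Lambda(T)Q_i(\alpha_n-h_n)\}$, the integrand of $Q_i$ at time $s$ is $\mathcal F_{s+t}$-measurable. We may therefore replace $\Lambda(T)$ by $\Lambda(s+t)$, which equals $-(s+t-S)$ almost surely on $\{Z(s+t)=1\}$. By [B2] and Lemma A1, the expectation is
$$-E\int(s+t-S)\,[h\{X(s),t\}-h(x,t)]\,Z(s)Z(s+t)K_2\{x,X(s)\}\,ds+o(1)=o(1).$$
Thus $E\{\Lambda(T)\psi\}\to1$ uniformly, and $\sigma_n\ge c$.

By (A6) and Lemma A1, $D_i(Q)$ and $Q_i(\alpha_n-h_n)$ have $L^2$ norms at most $Cm_n^{1/2}$. Hence
$$c\|g_Q\|_2\le\Big\|\int g_Q(X)\,dM\Big\|_{L^2}\le C(\sigma_n+m_n^{1/2})\le Cm_n^{1/2}\sigma_n.$$

We claim that $|Q\nu_i|\le Cn^{1/2-\epsilon}\sigma_n$. If $v_n\le n^{1/2-\epsilon}$, this follows from (A3). Otherwise $K_2\ge0$, so $Q$ is a positive measure. Fix $u_0$ and put $\phi(u)=\exp(-a|u-u_0|/b_1)$. For a small constant $a$, the relations $\int K_1(z,u)\,du=1$ and $\int|K_1(z,u)|\,du\le C$ imply $\int K_1(z,u)\phi(u)\,du\ge\phi(z)/2$. Consequently
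$$cQ\{B(u_0,b_1)\}\le\int g_Q\phi\le Cv_n^{-1/2}\|g_Q\|_2.$$
By (A3), $|Q\nu_i|\le Cv_n\sup_uQ\{B(u,b_1)\}\le C(m_nv_n)^{1/2}\sigma_n$, which proves the claim.

Since $m_n\le n^{1/2-\epsilon}$, the claim and Lemma A1(ii) give $E\exp(|\psi_i^\circ|/B)\le2$ with $B=Cn^{1/2-\epsilon}$. Truncating at $kB\log n$ and using $E(\psi_i^\circ)^2=1$ gives the moment bound. □

**LEMMA A4.** *For $\rho\in L^2(A)$,*
$$\Big\|\int\rho\nu_i\Big\|_{L^2}\le C\|\rho\|_2,\qquad\Big|\int\rho\nu_i\Big|\le Cv_n^{1/2}\|\rho\|_2,$$
*and $\int\rho\nu_i\to\int(\rho/e)(X_i)\,dM_i$ in mean square.*

*Proof.* Put $\tilde\rho(u)=v_n\int_{B(u,b_1)}|\rho|$. Young's inequality gives $\|\tilde\rho\|_2\le C\|\rho\|_2$. In (A6), $|g_\rho|\le C\tilde\rho$ and $|D_i(\rho)|\le Cn^{-c}\int\tilde\rho(X_i)Z_i\,ds$. This gives the first bound and shows that $D_i(\rho)\to0$ in $L^2$. The second bound holds because $\|\nu_i\|_2\le Cv_n^{1/2}$, by (A3) and Minkowski's inequality.

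If $\rho$ is continuous and supported in the interior of $A$, then $g_\rho\to\rho/e$ uniformly. Such functions are dense in $L^2(A)$, so the first bound extends the convergence to every $\rho$. □

### A.4. Proof of Theorem 1

(a) By (A4) and (A5), $R_2\prec n^{-1/2-\epsilon}$. By (D), it suffices to bound $R_1$ with $\bar\nu_{-i}$ replaced by its version $\bar\nu'_{-i}$ from an independent sample. Given that sample, the terms $(Q_i-Q)\bar\nu'_{-i}$ are independent and centred. After division by $\max_i\|\bar\nu'_{-i}\|_\infty$ they have size $m_n$. By (A1) and (A4),
$$R_1\prec(m_n/n)^{1/2}(v_n/n)^{1/2}\le n^{-1/2-\epsilon}.$$
Also $(\bar Q1-Q1)\bar\psi\prec\{m_n(m_n+v_n)\}^{1/2}/n\le n^{-1/2-\epsilon}$. Thus (A2) gives $\hat h-h_n-\bar\psi\prec n^{-1/2-\epsilon}$. Take the maximum over $\Theta_n$ and apply Lemmas A2 and A1(i). This yields
$$\sup_\Theta n^{1/2}|\hat h-h-\bar\psi|\prec n^{-\epsilon}.\tag{A8}$$

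(b) The variance bound is in Lemma A3. Partition $\Theta$ into cells, each containing one point $\theta_j\in\Theta_n$ and lying within $n^{-L}$ of it. Put $a_n=n^{-\epsilon/2}$. By (A8) and Lemma A2, with probability $1-O(n^{-1})$, the process $n^{1/2}(\hat h-h)/\sigma_n$ is within $a_n$ of $n^{-1/2}\sum_i\psi_i^\circ(\theta_j)$ throughout cell $j$, for every $j$. Likewise $\mathbb G_n/\sigma_n$ is within $a_n$ of its value at $\theta_j$.

Let $l_j$ be the supremum of $l/\sigma_n$ over cell $j$, and $u_j$ the infimum of $u/\sigma_n$. For either process, the band event holds if the grid vector lies in $\prod_j[l_j+a_n,u_j-a_n]$. Conversely, the band event implies that the grid vector lies in $\prod_j[l_j-a_n,u_j+a_n]$. By (G1), (G2) and Lemma A3, the two band probabilities differ by at most
$$C(n^{-2\epsilon}\log^9n)^{1/6}+Ca_n(\log n)^{1/2}+Cn^{-1}\le Cn^{-c}.$$

(c) At $t=0$ the function $g_Q$ vanishes outside $B(x,b_1+b_2)$. Hence
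$$c\le Q1=\int g_Qe\le C(b_1+b_2)^{d/2}\|g_Q\|_2\le C(b_1+b_2)^{d/2}\sigma_n(x,0).$$
Now apply (b) with $l$ and $u$ finite only at $(x,0)$. □

### A.5. Proof of Theorem 2

Call a sequence of random fields $Y_n$ *regular* if each $Y_n(\theta)$ converges in $L^2$ and
$$\|Y_n(\theta)-Y_n(\theta')\|_{L^2}\le C(|\theta-\theta'|+n^{-1})^c.$$
We show that $\Psi_i(x,t)=\int_0^t\psi_i(x,r)\,dr$ is regular on $\Theta$, and that under [B8] $\psi_i$ is regular on $A_0\times[\delta,\tau]$.

*Step 1: local times.* Put $\ell_n(x,s)=\int_0^sK_2\{x,X(r)\}Z(r)\,dr$. We claim that
$$\lambda=\int_0^TE|\ell_n(x,s)-\ell_{n'}(x',s)|\,ds$$
tends to zero as $n,n'\to\infty$ when $x=x'$. Under [B7] we also claim that $\lambda\le C(|x-x'|+n^{-1})^c$ when $n=n'$.

For any kernel $k$, write $\ell_k=\int_0^sk(X)Z\,dr$. Then
$$E(\ell_k\ell_{k'})=\int_0^s\!\!\int_0^s\Big\{\iint k(u)k'(z)f(r,r',u,z)\,du\,dz\Big\}dr\,dr'.\tag{A9}$$
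First let $k,k'$ be probability densities on $B(x,b)$ and $B(x,b')$, bounded by $Cb^{-d}$ and $Cb'^{-d}$, and let $b,b'\to0$. The term in braces tends to $f(r,r',x,x)$. When $k=k'$, it is at most $C\kappa(|r-r'|)$ by [B6]. Dominated convergence for the two squares and Fatou's lemma for the cross term give $E(\ell_k-\ell_{k'})^2\to0$.

The signed kernel $K_2(x,\cdot)$ can be written as $(1+C)k_+-Ck_-$ with two such densities, by taking $k_-$ uniform on $B(x,b_2)$. Thus $\ell_n(x,s)$ is Cauchy in $L^2$, and bounded convergence in $s$ gives the first claim.

Under [B7], take $k,k'\in\{K_2(x,\cdot),K_2(x',\cdot)\}$. Each expression (A9) is then within $C(|x-x'|+b_2)^\gamma$ of $\int_0^s\int_0^sf(r,r',x,x)\,dr\,dr'$. Expanding the square gives the second claim.

*Step 2: the term $Q_i(\alpha_n-h_n)/Q1$.* Replacing $\alpha_n,h_n,Q1$ by $\alpha,h,\Gamma$ costs $O(n^{-c})$ in $L^2$. The functions $h$ and $\Gamma$ are Hölder in $x$, and under [B8] also in $t\ge\delta$. It therefore suffices to study $Q_i^{x,t}\phi$ for $\phi\in\{1,\alpha\}$. Put
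$$\zeta(t,t')=E\int|K_2\{x,X(s)\}|Z(s)|W(s+t)-W(s+t')|\,ds.$$
Hölder continuity of $\phi$ and Jensen's inequality give $E|Q_i^{x,t}\phi-Q_i^{x,t'}\phi|\le C\zeta(t,t')^c$. Under [B8], $\zeta(t,t')\le C|t-t'|^\gamma$ on $[\delta,\tau]$. Without [B8], (A7) and the Cauchy–Schwarz inequality give
$$\int_0^\tau\zeta(t,t+u)\,dt\le CE\{\eta(x,b_2)\Delta(u)\}\le Cu^{\gamma/2}.$$

Now average $Q_i^{x,t'}\phi$ over $t'$ in an interval $I$ of length $a$ containing $t$. Take $I\subset[\delta,\tau]$ under [B8], and $I=[t,t+a]$ otherwise. The average equals
$$\int_0^TY_I(s)\,\ell_n(x,ds)=-\int_0^TY_I'(s)\ell_n(x,s)\,ds,\qquad Y_I(s)=a^{-1}\int_I\phi\{X(s+u)\}Z(s+u)\,du.$$
Here $Y_I(T)=0$ and $|Y_I'|\le C/a$. The versions of $Q_i^{x,t}\phi$ for $(n,x)$ and $(n',x')$ therefore differ in $L^1$ by at most $C(a^c+\lambda/a)$. This holds for each $t\in[\delta,\tau]$ under [B8], and in general after integration over $t\in[0,\tau]$.

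Choose $a=c\lambda^{1/2}$ and use Step 1. All third moments are bounded by Lemma A1, so the inequality $\|Y\|_{L^2}^2\le\|Y\|_{L^1}^{1/2}\|Y\|_{L^3}^{3/2}$ converts these bounds to $L^2$ bounds. The integrated term is also Lipschitz in $t$, with constant $C\eta(x,b_2)$. This proves both regularity claims for this term.

*Step 3: the term $Q\nu_i/Q1$.* Under [B8], the density of $Q/Q1$ is within $O(n^{-c})$ of $\pi_\theta$ in $L^2(A)$, and $\theta\mapsto\pi_\theta$ is Hölder. Lemma A4 gives regularity and identifies the first term of (3).

The integrated term equals $\int\rho_n^\theta\nu_i$, where
$$\rho_n^\theta(z)=\int_0^t\frac1{Q^{x,r}1}\iint K_2(x,u)f(s,s+r,u,z)\,du\,ds\,dr.$$
For every ball, $\int_{B(z,b)}|\rho_n^\theta|\le Cb^dE\{\eta(x,b_2)\eta(z,b)\}\le Cb^d$. Hence $|\rho_n^\theta|\le C$ almost everywhere.

As an element of $L^1(A)$, $\rho_n^\theta$ is Lipschitz in $t$. It converges as $n\to\infty$ by dominated convergence, because $\int|f(s,s',u,z)-f(s,s',x,z)|\,dz$ is bounded and tends to zero as $u\to x$. Under [B7], its increments in $x$ are at most $C(|x-x'|+n^{-1})^c$ in $L^1(A)$. The uniform bound transfers these statements to $L^2(A)$, with exponents halved. Lemma A4 then gives regularity.

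*Step 4: weak convergence.* Let $Y_i$ denote $\psi_i$ or $\Psi_i$ on the relevant index set. Mean-square convergence and the classical central limit theorem give the finite-dimensional limits. Lemmas A1 and A4 give $\|Y_i\|_{L^p}\le C_pn^{1/2-\epsilon}$. For $p\ge2/\epsilon$, (R) and regularity imply
$$\big\|n^{1/2}\{\bar Y(\theta)-\bar Y(\theta')\}\big\|_{L^p}\le C_p(|\theta-\theta'|+n^{-1})^c,$$
where $c\le1$ does not depend on $p$. For distinct points of $\Theta_n$, the right side is at most $C_p|\theta-\theta'|^{c/L}$.

Take also $p>(d+1)L/c$. Kolmogorov's chaining bound (van der Vaart & Wellner, 1996, Theorem 2.2.4, with the $L^p$ norm) then gives asymptotic equicontinuity on $\Theta_n$. Lemma A2 extends it to the whole index set. Equation (A8) and its integral transfer the weak limits to $\hat h$ and $\hat H$. The delta method handles $\exp(-\hat H)$. □

### A.6. Proofs of Theorem 3 and Proposition 1

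*Proof of Theorem 3(a).* Choose $s\in(d/2,\beta)$. The Sobolev embeddings $C^\beta\subset H^s(A)\subset C(A)$ give
$$\|\mu\|_*\le C\|\mu\|_{(H^s)^*}\le C\|\mu\|_{\rm tv}.$$
The middle norm is a Hilbert norm and $E\|Q_i\|_{\rm tv}^2\le C$. Hence $E\|\bar Q-Q\|_*^2\le C/n$. The bias argument of Lemma A1 gives $\|Q/Q1-\Pi_\theta\|_*\le Cb_2^{\beta_2}$. It follows that $\|\hat\Pi-\Pi_\theta\|_*=O_P(n^{-1/2})$.

Give $C^\beta\times L^2(A)$ the norm $\max(\|\phi_1\|_{C^\beta},n^{1/2}\|\phi_2\|_2)$. On the diagonal, the functional $(\phi,\phi)\mapsto\Pi_\theta\phi$ has norm $r_n(\theta)$. A Hahn–Banach extension yields $w\in L^2(A)$ with
$$\|\Pi_\theta-w\|_*+n^{-1/2}\|w\|_2=r_n(\theta).$$
Comparing $\hat w$ with $w$ in (4) and using $r_n\ge n^{-1/2}$, we obtain
$$\|\hat w-\Pi_\theta\|_*+n^{-1/2}\|\hat w\|_2=O_P(r_n).$$

Now write
$$\tilde h-h=(\hat w-\Pi_\theta)\alpha+\int\hat w\bar\nu+\int\hat w(\hat\alpha-\alpha-\bar\nu),$$
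where $\bar\nu$ refers to the second half of the sample. The first term is $O_P(r_n)$. Given the first half, the second term is centred with variance at most $C\|\hat w\|_2^2/n$, by Lemma A4. The third is $o_P(n^{-1/2})\|\hat w\|_2$, by Lemma A1 and the argument for (A5). All bounds depend only on the constants in the assumptions. □

*Proof of Theorem 3(b).* Let $Y$ be the time that $X$ spends in a ball of radius $r$. The Markov property gives $(E_xY)^2\le E_xY^2\le Cr^dE_xY$, so $E_xY\le Cr^d$. Consequently
$$E_x\int_0^T|\phi(X)|\,ds\le C\|\phi\|_1\quad\text{for all }x.\tag{A10}$$

We may decrease $a$. Take $\alpha'=\alpha+a\phi$ with $\|\phi\|_{C^\beta}\le1$ and $\|\phi\|_2\le n^{-1/2}$. Even if the entire marker paths and censoring times are revealed, the Kullback–Leibler divergence between the samples is only
$$nE\int\{\alpha\log(\alpha/\alpha')-\alpha+\alpha'\}(X)Z\,ds\le Cna^2\|\phi\|_2^2\le Ca^2.$$
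For small $a$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, any estimator therefore errs by at least $|h'(\theta)-h(\theta)|/2$ with probability at least $1/4$.

By (5) and (A10), $\|\Pi_\theta'-\Pi_\theta\|_{\rm tv}\le Ca\|\phi\|_1$. Hence, for a constant $C_0$,
$$h'(\theta)-h(\theta)=a\Pi_\theta\phi+(\Pi_\theta'-\Pi_\theta)\alpha'\ge a(\Pi_\theta\phi-C_0n^{-1/2}).$$
If $r_n\ge4C_0n^{-1/2}$, choose $\phi$ with $\Pi_\theta\phi\ge r_n/2$. The difference is then at least $ar_n/4$. Otherwise take $\phi\equiv n^{-1/2}$. Then $\Pi_\theta'=\Pi_\theta$, and the difference is $an^{-1/2}\ge ar_n/(4C_0)$. □

*Proof of Theorem 3(c).* Take $T=1$, $\tau=1/2$, $A_0=A$ and $\theta=(0,1/2)$. With $F$ as in Section 5, let $X(s)=F(U+2Ys)$. Here $U$ is uniform on $[0,2]$, and $Y$ is independent with a density $\pi\le4$ on $[1/2,1]$. Entry is at zero. Exit occurs at an independent exponential time of rate two, truncated at one. An exit at $s<1$ is an event with probability $\alpha\{X(s)\}/2$. Let $\alpha$ range over a fixed, sufficiently large ball of $C^\beta$, subject to $1/2\le\alpha\le3/2$.

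The phase $U+2Ys$ modulo two is uniform and independent of $Y$. Thus $\Pi_{x,t}$ is the law of $F(x\pm2Yt)$ with a fair sign, and $\Gamma$ does not depend on $x$. The marker moves at a speed between one and two, so [B4] holds and $m$ is bounded. Since $F$ is Lipschitz, the remaining assumptions hold with $\beta_2=\beta$. Moreover $\Pi_\theta$ has density $\pi$, so $r_n(\theta)\le2n^{-1/2}$.

Split $[1/2,1]$ into $k$ equal cells. Let $\chi_j(z)=\sin(4\pi kz)$ on cell $j$ and zero elsewhere, where $\pi$ in the sine is the usual constant. Put $\chi=\sum_j\omega_j\chi_j$ with independent fair signs $\omega_j$, and let $a=k^{-\beta}/2$. We compare two mixtures. In both, $Y$ has density $2(1+\chi)$ on $[1/2,1]$. In the first $\alpha=1$, so $h(\theta)=1$. In the second $\alpha=1+a\chi$, so $h(\theta)=1+a/2$.

Reveal $U_i$, $Y_i$, $T_i$ and the event indicator $N_i(1)$, and condition on $Y_1,\ldots,Y_n$. These have the same law under both mixtures. The signs of the unoccupied cells remain independent and fair, and at most $n$ cells are occupied. Given the signs, the likelihood ratio of individual $i$ against $\alpha=1$ is
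$$1+aI(T_i<1)\{2N_i(1)-1\}\chi\{X_i(T_i)\}.$$
Given $Y_i$ and $T_i$, the point $X_i(T_i)$ is uniform. For two sign vectors, the product of these ratios therefore has null expectation $1+\lambda\sum_j\omega_j\omega_j'$, where $0\le\lambda\le k^{-2\beta-1}$.

Let $\omega,\omega'$ be conditionally independent copies of the signs. One plus the conditional chi-squared divergence equals
$$E\Big(1+\lambda\sum_j\omega_j\omega_j'\Big)^n\le\exp(n^2\lambda)\cosh(n\lambda)^k\le\exp(2n^2k^{-2\beta-1}).$$
For $k=\lceil(8n^2)^{1/(2\beta+1)}\rceil$, the mixtures are therefore within total variation distance $1/2$. Under some law in the class, the error is at least $a/4\asymp n^{-2\beta/(2\beta+1)}$ with probability at least $1/4$. □

*Proof of Proposition 1.* We have $n^{1/2}r_n=\sup\{\Pi_\theta\phi:\|\phi\|_2\le1,\ \|\phi\|_{C^\beta}\le n^{1/2}\}$. This increases to the norm of $\Pi_\theta$ on the dense subspace $C^\beta$ of $L^2(A)$. The Riesz representation theorem gives (a).

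For (b), put $b=n^{-1/(2\beta+d)}$. The Cauchy–Schwarz inequality gives $r_n\le C(nw^d)^{-1/2}$. Smoothing $\phi$ with a kernel as in [B5] at bandwidth $b$ gives $\|\phi\|_\infty\le C(b^\beta+b^{-d/2}n^{-1/2})$, so $r_n\le Cb^\beta$. For the lower bound, put $a=\max(w,b)$. Take a smooth nonnegative bump of radius $2a$ that equals $cn^{-1/2}a^{-d/2}$ on the given ball. It satisfies both constraints in the definition of $r_n$ when $c$ is small. □

### A.7. Proof of Theorem 4

We first show that $\|\hat\psi-\psi\|_n\prec n^{-\epsilon}$. By definition,
$$(\bar Q1)(\hat\psi_i-\psi_i)=Q_i(\hat\alpha_i-\alpha_n-\hat h+h_n)-(\bar Q1-Q1)\psi_i+\bar Q_{-i}(\hat\nu_i-\nu_i)+(\bar Q_{-i}-Q)\nu_i.$$
By (A1), (A4), (A5) and (A8), the first two terms have empirical norm $\prec\{m_n(m_n+v_n)/n\}^{1/2}\le n^{-\epsilon}$.

For the third term, use
$$\hat\nu_i-\nu_i=(e_n/\bar L_{-i}-1)\nu_i-(\hat\alpha_i-\alpha_n)L_i/\bar L_{-i}.$$
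Every $|\bar Q_{-i}|$ is dominated by the measure $2n^{-1}\sum_k|Q_k|$, whose mass is $\prec1$. By (A1), $\sup_z\|\nu(z)\|_n\prec v_n^{1/2}$ and $\sup_z\|L(z)\|_n\prec m_n^{1/2}$. Minkowski's inequality shows that the empirical norm is $\prec(m_nv_n/n)^{1/2}$.

The fourth term, viewed as a vector indexed by $i$, is a U-statistic in $(\mathbb R^n,\|\cdot\|_n)$. By (D) we may replace the $\nu_i$ by independent copies $\nu_i'$. Given these, it is a sum over $k$ of independent centred vectors, each of norm at most
$$(n-1)^{-1}(\|Q_k\|_{\rm tv}+C)\sup_z\|\nu'(z)\|_n.$$
By (A1), its norm is again $\prec(m_nv_n/n)^{1/2}$. This proves the claim.

By Lemma A3, $\psi_i^\circ(\theta)\psi_i^\circ(\theta')$ has size $B_n^2\vee1$. Its sample mean therefore differs from its expectation by $\prec n^{-\epsilon}$. Together with the claim and $\sigma_n\ge c$, this gives
$$\max_{\Theta_n}\Big|\frac{\hat\sigma}{\sigma_n}-1\Big|+\max_{\theta,\theta'\in\Theta_n}\Big|\frac1n\sum_i\frac{\hat\psi_i(\theta)\hat\psi_i(\theta')}{\hat\sigma(\theta)\hat\sigma(\theta')}-E\{\psi_i^\circ(\theta)\psi_i^\circ(\theta')\}\Big|\prec n^{-\epsilon}.\tag{A11}$$

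Let $F_n$ be the distribution function of $\max_{\Theta_n}|\mathbb G_n|/\sigma_n$, which is continuous. By (A11) and (G3), the conditional law of the bootstrap maximum over $\Theta_n$ is within Kolmogorov distance $o_P(1)$ of $F_n$. By Lemma A2, passing to the supremum over $\Theta$ changes this maximum by at most $n^{-2}\sum_i|V_i|$, with probability tending to one. By (G2), this change is negligible.

By (G1), the law of $\max_{\Theta_n}|n^{-1/2}\sum_i\psi_i^\circ|$ is within $o(1)$ of $F_n$, so this maximum is $O_P\{(\log n)^{1/2}\}$. By (A8), (A11) and Lemma A2, it differs from $\sup_\Theta n^{1/2}|\hat h-h|/\hat\sigma$ by $O_P(n^{-c})$. By (G2), the law of the latter is also within $o(1)$ of $F_n$.

Finally, for each small $a>0$, $\hat q_p$ lies between the $(p-a)$- and $(p+a)$-quantiles of $F_n$ with probability tending to one. Letting $a\to0$ proves the theorem. □

### A.8. Verification of the examples

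By symmetry of $\xi$, the marker is Markov and reversible with respect to Lebesgue measure. Put
$$J_t(x)=E\exp\Big[-\int_0^t\alpha\circ F\{x+\xi(u)\}\,du\Big].$$
The subdensity of $X(s)$ among survivors is $J_s$, and $\Gamma(x,t)=J_t(x)\int_0^{T-t}J_s(x)\,ds$. Since $F$ is Lipschitz, these formulas and (5) give [B3] for $\beta\le2$, with $\beta_2=\min(\beta,1)$. They also give the extra condition of Theorem 3(a), uniformly over a ball of hazards. If $\alpha\circ F\in C^\beta(\mathbb R^d)$, differentiation under the expectation gives [B3] with $\beta_1=\beta_2=\beta$. Independent increments, boundedness of $\alpha$ and $E|\xi(t)|\le Ct^{1/q}$ give [B4] and the last condition of [B8].

For $d=1$, after rescaling time, the transition density is
$$p_t(x,z)=1+2\sum_{k\ge1}\exp\{-t(\pi k)^q\}\cos(\pi kx)\cos(\pi kz).$$
It is bounded by $Ct^{-1/q}$, and its $\gamma$-Hölder constant is at most $Ct^{-(1+\gamma)/q}$. Both bounds are integrable if $\gamma<\min(q-1,\beta)$. The killed density $p_t^\alpha\le p_t$ is symmetric and satisfies
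$$p_t^\alpha(x,z)=p_t(x,z)-\int_0^t\!\!\int p_u(x,y)\alpha(y)p^\alpha_{t-u}(y,z)\,dy\,du.$$
It therefore obeys the same Hölder bound. Since $f(s,s+t,x,z)=J_s(x)p_t^\alpha(x,z)$, assumptions [B6] and [B7] follow. The identity
$$p^\alpha_{t+u}(x,z)=E_x\Big[\exp\Big\{-\int_0^u\alpha(X)\Big\}\,p_t^\alpha\{X(u),z\}\Big]$$
gives Hölder continuity in $t\ge\delta$, which completes [B8].

By (5), $\Pi_{x,t}$ lies between constant multiples of the law of $F\{x+\xi(t)\}$. Proposition 1(b) thus applies with $w=\min(t^{1/q},1)$ and gives the stated rate.

For $d=q=2$, the transition density is at most $C/t$, so (1) holds with $m(b)=C\log(2/b)$. Assumption [B5] then holds under (2) with $K_2\ge0$. For general $d$ and $\beta>d$, use $m(b)=Cb^{-d}$. □
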